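# The Price of Irreversibility in Subset Expansion: A Square-Root Law for Replicable Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study irreversible subset expansion, in which a planner adds one alternative per period and learns from multinomial logit purchases spread over everything added so far. For linear utilities, this dilution is known to leave regret at order $\sqrt n$ after $n$ additions. We treat arbitrary classes of bounded utilities, assuming that every type of alternative can be replicated and that the arrival rate lies in a fixed range. For every such class, the minimax regret equals, up to logarithmic factors and an additive constant, that of a reversible experiment in which batches of sizes $b_1,\dots,b_j$ take $(\sqrt{b_1}+\dots+\sqrt{b_j})^2$ periods. We then determine the price of irreversibility, again up to logarithmic factors. There is no price when polylogarithmically many rounds of adaptivity suffice. In the worst case, reversible regret $n^\alpha$ with $1/2\le\alpha<1$ becomes $n^{(1+\alpha)/2}$, so $\sqrt n$ becomes $n^{3/4}$. If the planner may wait between additions and must finish by period $\tau\in[n,n^2]$, the worst-case regret is $n\tau^{-(1-\alpha)/2}$.

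**Key words:** online learning, irreversible decisions, multinomial logit choice, information dilution, batched bandits, minimax regret

## 1. Introduction

A chain that opens stores, or a platform that signs partners, learns about demand from assets that it cannot easily withdraw. Earlier additions keep drawing customers, so the newest one receives a shrinking share of the evidence. Hong, Jia and Wang (2026) formalized this situation as the *expansion bandit* and called the effect *information dilution*. For multinomial logit (MNL) demand with utilities linear in $d$ features, they proved that Thompson sampling has Bayesian regret $\widetilde O(d\sqrt n)$ after $n$ additions, and they gave a matching minimax lower bound. This is also the familiar rate for linear bandits, where nothing is irreversible.

Is dilution harmless in general, or only for linear utilities? If it has a cost, what determines that cost? Hong et al. show that the usual information-ratio argument breaks down, and their replacement uses linear structure. They leave other models, and the option of delaying additions, for future work.

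We answer these questions when each type of alternative is in ample supply. A short calculation suggests the answer. With $t$ units active, adding $k$ new units and watching them for $k$ periods yields about $k^2/t$ purchases among them. A batch of $b$ observations therefore takes about $\sqrt{bt}$ periods, which advances $\sqrt t$ by about $\sqrt b$. This scheme discards almost all of the data, including everything that a unit sells after its own batch ends. We show that no policy improves on such schemes by more than logarithmic factors, whatever the utility class.

### 1.1. Our Contributions

All results assume bounded utilities, replicable alternatives and a fixed range of arrival rates. Rates are stated up to logarithmic factors.

**A square-root law for every class.** Irreversible expansion has the same minimax regret as a reversible batched problem whose elapsed time is $(\sum_j\sqrt{b_j})^2$ instead of $\sum_j b_j$ (Theorem 1). The proof gives two policy transformations that do not depend on the class and that compare regret in each environment separately. The law also covers any stochastic bandit with countably many actions and bounded gaps in which each observation comes from a uniformly random past action.

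**When irreversibility is costly.** The price of irreversibility is at most the number of rounds of adaptivity that a reversible learner needs (Proposition 3). It can be polynomial for a simple preference model. For lexicographic utilities on $d$ attributes, with $d$ at least logarithmic in $n$, regret rises from $\min\{n,d^{3/2}\sqrt n\}$ to $\min\{n,d^2\sqrt n\}$ (Proposition 4).

**The worst-case price, with and without waiting.** For $1/2\le\alpha<1$, reversible regret $n^\alpha$ implies irreversible regret at most $n^{(1+\alpha)/2}$. One class attains this bound under the feedback and objective of Hong et al. With a deadline $\tau\in[n,n^2]$ and freely chosen timing, the worst case is $n\tau^{-(1-\alpha)/2}$ (Theorem 2). A rollout of about $n^2$ periods thus always recovers the rate $n^\alpha$, and some classes require that long.

### 1.2. Paper Structure

Section 2 discusses earlier work, and Section 3 defines the models. Section 4 proves the square-root law. Section 5 studies the price of irreversibility, and Section 6 lists what remains open. Supporting proofs are in the appendices.

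## 2. Related Work

**Learning with irreversible decisions.** The closest work is Hong et al. (2026). We use their feedback model and their observation that, under MNL, purchases within a fixed group of alternatives keep their relative probabilities as the set grows. Their upper bounds allow pools without replicas but require linear utilities. Ours require replicas but allow any class. Jacquillat and Li (2026) study irreversible facility openings with immediate feedback, and Korkut and Li (2021) study linear bandits with disposable arms. Neither model has dilution.

**Batched and delayed feedback.** Few batches suffice for finite-armed and linear bandits (Perchet et al. 2016, Gao et al. 2019, Esfandiari et al. 2021). Agarwal et al. (2022) study batching for the dueling bandits of Yue et al. (2012). Xiong et al. (2023) give bounds under eluder-type conditions, and Qiao and Wu (2026) study externally imposed batches. Joulani et al. (2013) give black-box reductions for delayed feedback. Their additive penalty scales with the number of outstanding observations, which here is of order $n$. Yang and Carbonell (2013) study active learning with a batch cost that is assumed to be sublinear. In our problem, a square-root cost follows from the dynamics.

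**Techniques.** We generate choices from pairwise comparisons using the Markov chain of Barker (1965). Fotakis et al. (2022) study exact sampling from such comparisons. Our query schedule uses the dyadic tiling from online multiplication (Fischer and Stockmeyer 1974, van der Hoeven 2002), together with reservoir sampling (Vitter 1985) when timing is free. The lexicographic class is the LeadingOnes family of black-box optimization (Droste et al. 2006). Our hardest class is reminiscent of the noisy tree problems of communication complexity (Ganor et al. 2014), though we use no result from that literature.

## 3. Model

### 3.1. Environments and Poisson–MNL Feedback

Let $\mathcal X$ be a countable set of *types*. An *environment* $\omega$ assigns to each type $a$:

- an attraction $w(a)\in[e^{-1},e]$;
- a loss $\Delta(a)\in[0,e]$;
- a law $Q(\cdot\mid a)$ for a signal, such as a review, that accompanies each purchase.

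The planner knows a class $\Omega$ containing $\omega$. We impose no structure on $\Omega$.

**Assumption 1 (Replicable Alternatives).** *The candidate pool contains at least $n$ units of every type.*

In period $t\in[n]$, the planner adds unit $t$ and chooses its type $a_t$ using the history and private randomness. Let $W_t=\sum_{s\le t}w(a_s)$. The number of purchases in that period is
$$M_t\sim\mathrm{Poisson}\big(\lambda W_t/(1+W_t)\big),$$
where $\lambda\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$ is unknown. Each purchase goes independently to unit $s\le t$ with probability $w(a_s)/W_t$. The planner sees the unit and an independent signal from $Q(\cdot\mid a_s)$. Define
$$\mathrm{Regret}^{\rm exp}_n(\pi;\omega,\lambda)=\mathbb E\sum_{t=1}^n\Delta(a_t),\qquad R^{\rm exp}_n=\inf_\pi\sup_{\omega,\lambda}\mathrm{Regret}^{\rm exp}_n(\pi;\omega,\lambda).$$

Two special cases are of particular interest.

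1. *Intrinsic quality.* There are no signals, and $\Delta(a)=\sup_{a'}w(a')-w(a)$. This is the terminal regret of Hong et al. (2026), with an arbitrary utility $\log w$. Their lower-bound instance satisfies Assumption 1.
2. *Diluted bandits.* Here $w\equiv1$, and $Q$ and $\Delta$ are the feedback laws and gaps of a stochastic bandit.

### 3.2. Reversible Benchmarks

A *comparison* offers a pair $q=(a,a')$ to one customer. The first entry wins with probability $w(a)/(w(a)+w(a'))$. The learner sees which entry won and a signal from the winner's law. The loss is $\Delta(q)=(\Delta(a)+\Delta(a'))/2$.

Let $R^{\rm rev}_n$ be the minimax expected total loss of $n$ sequential comparisons. This is dueling-bandit regret in the first special case and ordinary bandit regret in the second.

A *batched policy* submits a list of $b_j\ge1$ pairs in round $j$ and then sees independent answers to all of them. Let $R^{\rm rev}_{n,B}$ be the minimax expected total loss of $n$ comparisons made in at most $B$ rounds.

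**Definition 1 (Root Clock).** *Let $u_j=\sum_{i\le j}\sqrt{b_i}$ and $T_j=u_j^2$, with $T_0=0$. The first round with $T_j\ge n$ is called final. If $\ell_j$ is the average loss of list $j$, the root-clock regret of a batched policy $\beta$ is*
$$\mathrm{Regret}^{\rm root}_n(\beta;\omega)=\mathbb E\sum_{j\le\text{final}}\big(\min\{T_j,n\}-T_{j-1}\big)\,\ell_j .$$
*Its minimax value is $R^{\rm root}_n$.*

Since $T_j-T_{j-1}=\sqrt{b_j}\,(u_j+u_{j-1})$,
$$b_j\le u_j\sqrt{b_j}\le T_j-T_{j-1}\le 2u_j\sqrt{b_j}.\tag{1}$$
Thus the loss of each pair in round $j$ enters the regret with *weight* at most $2u_j/\sqrt{b_j}$.

Throughout, $n\ge2$ and logarithms are natural unless a base is shown. Constants $c,C>0$ may depend on $\underline\lambda$, on $\lambda$ when it is fixed, and on $\alpha$ when it appears. Tildes hide powers of the logarithm of the horizon.

## 4. The Square-Root Law

**Theorem 1 (Square-Root Law).** *Under Assumption 1, for every class $\Omega$,*
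$$\frac{c}{\log^5n}\,R^{\rm root}_n-1\;\le\;R^{\rm exp}_n\;\le\;C\log n\cdot R^{\rm root}_n+e .$$
*The constants depend only on $\underline\lambda$.*

The theorem follows from the next two propositions, taking $\lambda=\underline\lambda$ in the second.

**Proposition 1 (From Batches to Expansion).** *Under Assumption 1, for every batched policy $\beta$ there is an expansion policy $\pi$ such that, for all $\omega$ and all $\lambda\ge\underline\lambda$,*
$$\mathrm{Regret}^{\rm exp}_n(\pi;\omega,\lambda)\le C\log n\cdot\mathrm{Regret}^{\rm root}_n(\beta;\omega)+e.$$

**Proposition 2 (From Expansion to Batches).** *For every expansion policy $\pi$ and every $\lambda>0$, there is a batched policy $\beta$ such that, for all $\omega$,*
$$\mathrm{Regret}^{\rm root}_n(\beta;\omega)\le C\log^5n\,\big(\mathrm{Regret}^{\rm exp}_n(\pi;\omega,\lambda)+1\big).$$

Proposition 1 makes the calculation in the introduction precise and is proved in Appendix A.1. Proposition 2 is harder. The policy $\pi$ may react to every purchase, and simulating its purchases one at a time would take about $n^2$ units of root time.

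### 4.1. Three Ingredients

Let $J=\lfloor\sqrt n\rfloor$. Divide the first $J^2$ periods into *windows* $I_i=\{(i-1)^2+1,\dots,i^2\}$ for $i\in[J]$. The following lemmas are proved in Appendix A.2.

Comparisons cannot reveal the absolute level of attraction, so we first remove the outside option. Let $\mathbb P$ be the law of the first $J^2$ periods. Let $\mathbb P^0$ be the law obtained when the $M_t$ are instead i.i.d. $\mathrm{Poisson}(\lambda)$.

**Lemma 1 (Removing the Outside Option).** *There is an integer $\gamma=\gamma(\lambda)\ge1$ such that the event*
$$E=\Big\{\sum_{t\in I_i}M_t\le\gamma i\ \ \forall i\le J,\qquad \sum_{s\le t}(M_s-\lambda)\le\gamma t^{2/3}\ \ \forall t\le J^2\Big\}$$
*satisfies $\mathbb P^0(\cdot\mid E)\le C\,\mathbb P(\cdot)$ for every policy and environment.*

Next we generate a purchase from comparisons whose participants can be drawn in advance. A *tournament* on a set of units has $K+1$ positions, filled with independent uniform draws $s_0,\dots,s_K$ from the set. Every two positions are compared once. Position $0$ starts as champion. For $l=1,\dots,K$, the winner between the champion and position $l$ becomes champion. The output is the last champion's unit, together with the signal from its last match.

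**Lemma 2 (Tournament Sampling).** *The output is within total variation distance $(8/9)^K$ of an MNL purchase from the set together with its signal.*

Finally, let $D_h$ be the largest power of two dividing $h$.

**Lemma 3 (Dyadic Tiling).** *For integers $1\le i<k$, exactly one $h$ satisfies $h-D_h<i\le h<k\le h+D_h$. For each power of two $D$, the intervals $(h-D,h]$ with $D_h=D$ are disjoint.*

### 4.2. Proof of Proposition 2

Set $K=\lceil20\log n\rceil$ and $H=(16\gamma+1)K^2$. Note that $2+\log_2J\le K$.

*Step 1 (simulation).* The policy $\beta$ draws $M_1,\dots,M_{J^2}$ from $\mathbb P^0(\cdot\mid E)$. For each purchase in period $t$, it draws the indices of a tournament on $[t]$. All these draws occur at the outset. It then runs $\pi$, reporting the tournament outputs as purchases.

An answer may be obtained early, but it is used only in the period of its tournament. Hence, given the counts, the indices drawn for period $t$ are independent of $a_1,\dots,a_t$.

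In this simulation, let $L_i=\mathbb E\sum_{s\in I_i}\Delta(a_s)$ and $L=\sum_iL_i$. There are at most $\gamma n$ purchases. Coupling them one at a time by Lemma 2, and then applying Lemma 1, gives
$$L\le C\,\mathrm{Regret}^{\rm exp}_n(\pi;\omega,\lambda)+en\cdot\gamma n(8/9)^K\le C\big(\mathrm{Regret}^{\rm exp}_n(\pi;\omega,\lambda)+1\big).\tag{2}$$

*Step 2 (schedule).* For $i\le k\le J$, let *cell* $(i,k)$ consist of the comparisons that belong to tournaments of window $k$ and whose larger unit index lies in $I_i$. The types in this cell are known by the end of window $i$. The policy $\beta$ submits two kinds of batches.

- Each comparison in a diagonal cell $(i,i)$ forms its own batch, submitted in the period when it is needed.
- After window $h$, one batch contains all cells $(i,k)$ with $h-D_h<i\le h<k\le\min\{h+D_h,J\}$. It also contains $HD_h^2$ *fillers* $(a_s,a_s)$, each with a fresh uniform $s\in[h^2]$.

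By Lemma 3, every comparison is answered before it is needed. The fillers alone bring the clock to at least $HJ^2\ge n$. It therefore suffices to bound the total weighted loss of all these batches.

*Step 3 (cell sizes and weights).* If $t\in I_k$, then $t\ge k^2/2$. An index drawn for period $t$ thus lies in $I_i$ with probability at most $2i/t\le4/k$. At most $\gamma k(K+1)$ indices are drawn for window $k$. Given the counts, the number $X$ of them in $I_i$ is a sum of independent indicators with mean at most $8\gamma K$. Consequently,
$$\Pr\big(X\ge(16\gamma+1)K\big)\le\exp\big((e-1)8\gamma K-(16\gamma+1)K\big)\le e^{-K}.$$
Each position takes part in $K$ comparisons. So, except with probability $1/n$, every cell contains at most $H$ comparisons. The exceptional event contributes at most $e$ to the regret.

Outside that event, the batch after window $h$ has between $HD_h^2$ and $2HD_h^2$ pairs. Also, $\sum_{h'\le h}D_{h'}\le Kh$, since each power of two contributes at most $h$. Up to and including this batch,
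$$u_j\le Hh+\sqrt{2H}\,Kh\le2Hh.$$
By (1), a diagonal comparison in window $i$ has weight at most $4Hi$. A pair in the batch after window $h$ has weight at most $4\sqrt H\,h/D_h$.

*Step 4 (loss of a cell).* Consider a comparison $q$ of period $t\in I_k$, with independent uniform indices $s,s'\in[t]$. By symmetry and Step 1, conditionally on the counts and on $a_1,\dots,a_t$, the mean of $\Delta(q)\,\mathbb I\{\max(s,s')\in I_i\}$ is
$$\frac1{t^2}\sum_{s,s'\le t}\Delta(a_s)\,\mathbb I\{\max(s,s')\in I_i\}\le\frac4{k^4}\Big(i^2\sum_{s\in I_i,\,s\le t}\Delta(a_s)+2i\sum_{s\le t}\Delta(a_s)\Big).$$
Window $k$ has at most $\gamma kK^2$ comparisons. The expected total loss of cell $(i,k)$ is therefore at most
$$\frac{4\gamma K^2(i^2L_i+2iL)}{k^3}\le\frac{HG_i}{k},\qquad G_i:=L_i+\frac Li .$$
Moreover, $\sum_iG_i\le(2+\log J)L\le KL$.

*Step 5 (summation).* The weight bounds of Step 3 are deterministic and losses are nonnegative, so we may multiply those bounds by the expectations of Step 4. Diagonal cells contribute at most
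$$\sum_i4Hi\cdot\frac{HG_i}i\le4H^2KL.$$
The batch after window $h$ involves at most $D_h$ values of $k$, all larger than $h$. By Lemma 3, each $i$ lies in at most $K$ of the intervals $(h-D_h,h]$. Off-diagonal cells thus contribute at most
$$\sum_h\frac{4\sqrt H\,h}{D_h}\cdot D_h\sum_{h-D_h<i\le h}\frac{HG_i}h\le4H^{3/2}K^2L.$$
A filler after window $h$ has expected loss at most $L/h^2$. Grouping by the value of $D_h$ gives $\sum_{h\le J}D_h/h\le K(1+\log J)\le K^2$. Fillers therefore contribute at most
$$\sum_h\frac{4\sqrt H\,h}{D_h}\cdot HD_h^2\cdot\frac L{h^2}\le4H^{3/2}K^2L.$$
The total is at most $CK^5L+e$, and (2) completes the proof. □

## 5. The Price of Irreversibility

Theorem 1 reduces the price of irreversibility to a comparison between two clocks. They differ most when a learner needs many small batches.

### 5.1. Adaptivity Bounds the Price

**Proposition 3 (Comparing the Clocks).** *For every class and all integers $1\le B\le m$,*
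$$\tfrac12R^{\rm rev}_n\;\le\;R^{\rm root}_n\;\le\;\Big(6B+\frac nm\Big)R^{\rm rev}_{m,B}.$$

The proof is in Appendix B.1. Taking $m=n$ shows that irreversibility costs only logarithmic factors whenever the reversible rate is attainable in polylogarithmically many rounds. Taking $m=B=\lceil\sqrt n\rceil$ gives, for every class under Assumption 1,
$$R^{\rm exp}_n\le C\sqrt n\,\log n\cdot R^{\rm rev}_{\lceil\sqrt n\rceil}+e.\tag{3}$$

### 5.2. Lexicographic Preferences

Suppose that customers inspect $d$ binary attributes in a fixed order and stop at the first one they dislike. Let $\mathcal X=\{\pm1\}^d$, and let $\mathrm{pre}_z(x)$ be the length of the longest common prefix of $x$ and $z$. The class consists of the attractions
$$w(x)=\exp\big(\delta\,\mathrm{pre}_z(x)\big),\qquad z\in\mathcal X,\quad 0<\delta\le1/d,$$
with the intrinsic-quality loss.

**Proposition 4 (A Polynomial Price in the Dimension).** *Under Assumption 1, if $n\ge C$ and $d\ge2\lceil\log_2(32n)\rceil$, this class satisfies*
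$$R^{\rm rev}_n=\widetilde\Theta\big(\min\{n,d^{3/2}\sqrt n\}\big),\qquad R^{\rm exp}_n=\widetilde\Theta\big(\min\{n,d^2\sqrt n\}\big).$$

The attributes must be learned essentially in order, with about $\delta^{-2}$ comparisons each. This takes time $d/\delta^2$ on the ordinary clock and $d^2/\delta^2$ on the root clock. Appendix B.2 gives the proof.

### 5.3. The Worst Case and the Value of Waiting

We now let the planner either add one unit or wait in each period, depending on the history. Customers choose among the active units in every period, and all $n$ units must be active by period $\tau\ge n$. Write $R^{\rm exp}_{n,\tau}$ for the minimax expected total loss of these units, so that $R^{\rm exp}_{n,n}=R^{\rm exp}_n$.

**Theorem 2 (Worst-Case Price).** *Fix $\alpha\in[1/2,1)$ and let Assumption 1 hold.*

*(i) Every class with $R^{\rm rev}_n=\widetilde O(n^\alpha)$ satisfies $R^{\rm exp}_{n,\tau}=\widetilde O(n\tau^{-(1-\alpha)/2})$ for $n\le\tau\le n^2$.*

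*(ii) There is a single class, with the intrinsic-quality loss and no signals, such that for all $\tau\ge n\ge2$,*
$$R^{\rm rev}_n\le Cn^\alpha\log^{5/2}n\qquad\text{and}\qquad R^{\rm exp}_{n,\tau}\ge\frac{c\,n\,\tau^{-(1-\alpha)/2}}{\log\tau}.$$

**The hard class.** For a power of two $m$, put
$$\delta_m=10\sqrt{\frac{\log m}m},\qquad\varepsilon_m=60\,m^{\alpha-1}\sqrt{\log m}\ \ge\ 6\delta_m.$$
Fix a power of two $m_0\ge16$ such that $\varepsilon_m\le1$ for all $m\ge m_0$. The types are a null type $o$ and the nodes of disjoint complete binary trees, one for each depth $m\in\{m_0,2m_0,4m_0,\dots\}$.

An environment selects one depth $m$ and a sign $\sigma_z\in\{\pm1\}$ at each internal node $z$ of that tree. For a leaf $y$ of the tree, let $f_y(z)\in\{\pm1\}$ be the turn that its path takes at $z$, with $f_y(z)=0$ off the path. Call $y$ *good* if
$$S(y):=\sum_zf_y(z)\sigma_z\ \ge\ \delta_mm/2.$$
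The attractions are as follows:

- an internal node $z$ of the selected tree has attraction $(1+\delta_m\sigma_z)/(1-\delta_m\sigma_z)$, which lies in $[1-2\delta_m,1+3\delta_m]$;
- a good leaf has attraction $1+\varepsilon_m$;
- every other type has attraction $1$.

The leaf that follows all the signs is good. Good leaves therefore have loss zero, and every other type has loss in $[\varepsilon_m/2,2\varepsilon_m]$.

A sequential learner reaches a good leaf by following one faint hint at each level, without ever learning a sign reliably. A batch of size $b$, however, improves the best predicted score by only about $\delta_m\sqrt b$. The next two lemmas make this precise.

**Lemma 4 (Sequential Learning).** *The hard class satisfies $R^{\rm rev}_n\le Cn^\alpha\log^{5/2}n$.*

**Lemma 5 (Batched Learning).** *Fix the depth $m$ and draw the signs independently and uniformly. Suppose that a batched experiment always satisfies $\sum_j\sqrt{b_j}\le U_m:=m/(200\sqrt{\log m})$ and then outputs at most $m^2$ types. The output contains a good leaf with probability at most $1/2$.*

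Two further lemmas handle waiting. All four are proved in Appendix C.

**Lemma 6 (Using the Extra Time).** *Under Assumption 1, there is $c>0$ such that, if $2n\le\tau\le n^2$ and $k=\lfloor c\sqrt{\tau/\log n}\rfloor\ge1$, then $R^{\rm exp}_{n,\tau}\le(n/k)R^{\rm rev}_k+e$.*

**Lemma 7 (Simulating Free Timing).** *Suppose that a type $o$ has attraction $1$ in every environment. Fix $\lambda$ and a policy with deadline $\tau$. There is a batched experiment that, in every environment, outputs a list within total variation distance $1/8$ of the policy's $n$ types and satisfies $\mathbb E\sum_j\sqrt{b_j}\le C_0\sqrt\tau\log^{5/2}\tau$. The constant $C_0$ depends only on $\lambda$.*

*Proof of Theorem 2.* For (i), use (3) when $\tau<2n$ and Lemma 6 otherwise. If $k=0$ in that lemma, then $n$ is bounded and the claim is trivial.

The first claim of (ii) is Lemma 4. For the second, fix a policy and take $\lambda=\underline\lambda$. Let $m$ be the smallest admissible depth with $m^2\ge\tau$ and $U_m\ge8C_0\sqrt\tau\log^{5/2}\tau$. Then $m\le C\sqrt\tau\log^3\tau$.

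Draw the signs uniformly and run the experiment of Lemma 7. Abort it before any batch that would exceed the budget $U_m$. By Markov's inequality, it aborts with probability at most $1/8$. By Lemma 5, the actual policy therefore adds a good leaf with probability at most $1/2+1/8+1/8=3/4$. Its regret, averaged over the signs, is at least
$$\frac14\cdot\frac{n\varepsilon_m}2\ \ge\ c\,n\,\tau^{-(1-\alpha)/2}(\log\tau)^{1/2-3(1-\alpha)}.$$
Since $\alpha\ge1/2$, the last exponent is at least $-1$. □

## 6. Conclusion

With replicable alternatives, information dilution acts as a constraint on adaptivity. Up to logarithmic factors, $n$ irreversible additions support exactly the experiments with $\sum_j\sqrt{b_j}\le\sqrt n$. Classes that can be learned in a few large batches keep their reversible rate. For other classes, the exponent can move halfway to one.

Three questions remain open. Our expansion policies replicate types, and we have no corresponding law for pools of distinct candidates. The worst-case exponent under the intrinsic-quality loss is undetermined for $\alpha<1/2$. Finally, we have not optimized the logarithmic factors or the dependence on the arrival rate.

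## Appendix A: Supporting Material for Section 4

### A.1. Proof of Proposition 1

Let $\kappa=\lceil34\log n/\underline\lambda\rceil$. We describe $\pi$ as though it could add more than $n$ units. Stopping at $n$ can only lower its loss.

For a nonfinal round $j$ of $\beta$, put $r_j=\lceil\kappa u_j/\sqrt{b_j}\rceil\le2\kappa u_j/\sqrt{b_j}$ and proceed as follows.

1. For each listed pair, add $r_j$ units of each entry. These $2r_j$ units form the pair's *group*.
2. Add the same sequence of $2r_jb_j$ types again. During these periods, record the first purchase within each group, ordering simultaneous purchases at random.
3. Give each recorded purchase to $\beta$ as the answer for its pair. If a group has no purchase, give an arbitrary answer.

In the final round, fill the remaining slots with uniform draws from the entries of its list.

A nonfinal round adds $k_j=4r_jb_j$ units, with average loss $\ell_j$. By (1),
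$$T_j-T_{j-1}\le k_j\le8\kappa(T_j-T_{j-1}).$$
Hence at most $8\kappa u_j^2$ units are active during round $j$. If round $j$ is final, at most $n-T_{j-1}$ slots remain for it.

By Poisson thinning, the groups receive independent Poisson numbers of purchases in step 2. Each mean is at least
$$2r_jb_j\cdot\lambda\,\frac{2r_je^{-1}}{1+8e\kappa u_j^2}\ \ge\ \frac{4\lambda\kappa}{9e^2}\ \ge\ 2\log n .$$
Given that a group has a purchase, its first purchase has exactly the law of a comparison.

Consider the ideal process in which every group without a purchase receives a genuine independent comparison. There, $\beta$ has its correct law, so the expected loss is at most $8\kappa\,\mathrm{Regret}^{\rm root}_n(\beta;\omega)$. Nonfinal rounds contain fewer than $n$ pairs in total. The actual and ideal processes thus differ with probability at most $1/n$, which costs at most $e$. □

### A.2. Proofs of Lemmas 1–3

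*Proof of Lemma 1.* For an infinite i.i.d. Poisson sequence, put $A_t=\sum_{s\le t}(M_s-\lambda)$. Chernoff bounds and the Borel–Cantelli lemma show that $\sup_tA_t/t^{2/3}$ and $\sup_ii^{-1}\sum_{t\in I_i}M_t$ are almost surely finite. We can therefore choose $\gamma$, independently of $n$, so that $\mathbb P^0(E)\ge1/2$.

Let $g_t=\log(1+1/W_t)$ for $t\le J^2$, and let $g_{J^2+1}=0$. On every path, $g_t$ is nonincreasing and $g_t\le e/t$. Using $1-e^{-g}\ge g-g^2/2$,
$$\log\frac{d\mathbb P}{d\mathbb P^0}=\sum_t\big[-M_tg_t+\lambda(1-e^{-g_t})\big]\ge-\sum_t(M_t-\lambda)g_t-\frac\lambda2\sum_tg_t^2 .$$
The last sum is bounded by a constant. On $E$, summing by parts twice gives
$$\sum_t(M_t-\lambda)g_t=\sum_tA_t(g_t-g_{t+1})\le\gamma\sum_t\big(t^{2/3}-(t-1)^{2/3}\big)g_t\le e\gamma\sum_{t\ge1}t^{-4/3}.$$
So $d\mathbb P/d\mathbb P^0\ge c$ on $E$, and $\mathbb P^0(\cdot\mid E)\le(2/c)\,\mathbb P(\cdot)$. □

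*Proof of Lemma 2.* Let the set have $t$ units, with attractions $w_s$. Each match uses a fresh uniform challenger and a comparison not used before. The champion's unit is therefore a Markov chain with
$$P(s,s')=\frac1t\,\frac{w_{s'}}{w_s+w_{s'}}\qquad(s'\ne s).$$
Since $w_sP(s,s')$ is symmetric, the MNL law is stationary. Every entry of $P$, including the diagonal, is at least $1/(t(1+e^2))\ge1/(9t)$. Two copies of the chain can thus be coupled to meet with probability at least $1/9$ at each step. Finally, given the last champion, the signal from its last match has the required law. □

*Proof of Lemma 3.* Exactly one $h\in[i,k-1]$ maximizes $D_h$, because an even multiple of $D$ lies between any two odd multiples. The numbers $h\pm D_h$ are multiples of $2D_h$, so they lie outside $[i,k-1]$. This gives the stated inequalities.

Conversely, those inequalities place $[i,k-1]$ inside $(h-D_h,h+D_h)$, where $h$ is the unique maximizer. For the last claim, the integers with $D_h=D$ are spaced $2D$ apart. □

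## Appendix B: Supporting Material for Sections 5.1 and 5.2

### B.1. Proof of Proposition 3

*Lower bound.* Given a root-clock policy, use periods $\lceil T_{j-1}\rceil+1,\dots,\min\{\lceil T_j\rceil,n\}$ to cycle through list $j$ from a uniformly random starting point. Each such period has expected loss $\ell_j$.

By (1), a nonfinal round receives at least $b_j$ periods, so all its answers are obtained. It receives at most $2(T_j-T_{j-1})$ periods. The final round receives at most $n-T_{j-1}$ periods. Hence $R^{\rm rev}_n\le2R^{\rm root}_n$.

*Upper bound.* Take a policy that makes $m$ comparisons in at most $B$ rounds, with expected total loss $\rho$. Let $m_j=\sum_{i\le j}b_i$. Pad list $j$ with $\lfloor m_j/B\rfloor$ uniform draws from the $m_j$ original pairs listed so far, and ignore their answers.

The padded sizes satisfy $b'_j\ge m_j/B$ and $\sum_{i\le j}b'_i\le2m_j$. By Cauchy–Schwarz, $u_j\le\sqrt{2Bm_j}$, so every weight is at most $2\sqrt2B\le3B$. The padding in each round has expected loss at most $\rho/B$. These rounds therefore contribute at most $6B\rho$.

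Finish with a list that repeats all $m$ original pairs often enough for the clock to pass $n$. It contributes at most $n\rho/m$. □

### B.2. Proof of Proposition 4

By Theorem 1, it suffices to prove the second rate for $R^{\rm root}_n$. Losses satisfy $\delta(d-\mathrm{pre}_z(x))\le\Delta(x)\le e\delta d$.

*Upper bounds.* Learn $z$ one coordinate at a time by comparing two types that extend the known prefix with opposite signs. The correct one wins with probability at least $1/2+\delta/5$. Use batches of size $b=1,2,4,\dots$ until a batch's win frequency differs from $1/2$ by more than $\sqrt{2\log n/b}$, and keep the majority winner. After the last coordinate, offer only the estimate of $z$.

By Hoeffding's inequality, except with probability $O(1/n)$, all decisions within the horizon are correct and all these batches have size $O(\delta^{-2}\log n)$. Learning then takes time $O(d\delta^{-2}\log n)$ on the ordinary clock and $O(d^2\delta^{-2}\log n)$ on the root clock. Multiplying by $e\delta d$ and using $\min\{n,x\}\le\sqrt{nx}$ gives both upper bounds, since regret is also at most $en$.

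*Lower bounds.* We treat both clocks together, viewing a sequential policy as one with batches of size one. Replace the final list by one uniformly drawn pair from it, held until time $n$. This preserves expected regret, and at most $n$ pairs are then named.

Draw $z$ uniformly and set
$$g=\lceil\log_2(32n)\rceil,\qquad J=\lfloor d/(2g)\rfloor,\qquad b^\star=(4\delta g)^{-2}.$$
Let $\rho_k$ be the first round that names a type with $\mathrm{pre}_z\ge kg$. Call stage $k\in\{0,\dots,J-1\}$ *fast* if $\rho_{k+1}<\infty$ and rounds $\rho_k,\dots,\rho_{k+1}-1$ contain fewer than $b^\star$ comparisons. We claim that each stage is fast with probability at most $1/8$.

Consider the capped attractions $\exp(\delta\min\{\mathrm{pre}_z,kg\})$. Under them, the transcript is independent of coordinates $kg+1,\dots,(k+1)g$ of $z$. So $\rho_{k+1}<\infty$ with probability at most $2n2^{-g}\le1/16$.

Now stop the transcript just before the answers of round $\rho_{k+1}$, or of the first round that would bring the count since $\rho_k$ to at least $b^\star$, whichever comes first. The stopped transcript and $z$ determine whether the stage is fast. Fewer than $b^\star$ of its answers have different laws under the true and capped attractions, and their log-odds differ by at most $\delta g$.

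A shift $\eta$ in log-odds has Bernoulli divergence at most $\eta^2/8$. The total divergence is thus at most $1/128$, and Pinsker's inequality bounds the total variation distance by $1/16$. This proves the claim.

By Markov's inequality, with probability at least $3/4$, fewer than $J/2$ stages are fast. If also $\rho_J<\infty$, the nonfinal rounds satisfy
$$\sum_jb_j\ge Jb^\star/2,\qquad\Big(\sum_j\sqrt{b_j}\Big)^2\ge J^2b^\star/4.$$
Take $\delta=\min\{1/d,\sqrt J/(8g\sqrt n)\}$ for the ordinary clock and $\delta=\min\{1/d,J/(8g\sqrt n)\}$ for the root clock. The relevant quantity is then at least $n$, which is impossible for nonfinal rounds.

So, with probability at least $3/4$, every named type has $\mathrm{pre}_z<d/2$. The regret is at least $3n\delta d/8$, and $J\ge d/(4g)$ gives both lower bounds. □

## Appendix C: Supporting Material for Section 5.3

### C.1. Proof of Lemma 4

Let $\ell=\lceil\log n\rceil$. For $m'=m_0,2m_0,\dots$, make $\ell$ attempts on the tree of depth $m'$. An attempt has two parts.

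1. *Walk.* Starting at the root, compare the current node with $o$ once. Take turn $+1$ if the node wins and turn $-1$ otherwise. Continue until a leaf $y$ is reached.
2. *Test.* Compare $y$ with $o$ a total of $m'\ell$ times. Accept $y$ if its win frequency exceeds $1/2+\varepsilon_{m'}/12$.

After the first acceptance, offer only $(y,y)$.

A good leaf beats $o$ with probability at least $1/2+\varepsilon_{m'}/6$, and any other leaf does so with probability $1/2$. By Hoeffding's inequality, a test errs with probability at most $\exp(-m'\ell\varepsilon_{m'}^2/72)\le n^{-3}$.

In the selected tree, of depth $m$, the turns agree with the signs independently with probability $(1+\delta_m)/2$. A walk therefore misses the good leaves with probability at most $\exp(-\delta_m^2m/8)\le1/e$.

Except with probability $2/n$, loss is thus incurred in at most $\min\{n,4m\ell^2\}$ comparisons. The regret is at most $2\varepsilon_m\min\{n,4m\ell^2\}+4$. Considering $m\le n$ and $m>n$ separately bounds this by $Cn^\alpha\log^{5/2}n$. □

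### C.2. Proof of Lemma 5

Write $\delta=\delta_m$. We bound the probability that a good leaf is named anywhere, in a batch or in the output. This probability is unchanged if every leaf is given attraction $1$, because the two experiments agree until a good leaf is first named. We work in this modified environment.

*Step 1 (probes).* A *probe* of node $z$ is a sign with mean $2\delta\sigma_z$. Encode the outcome of a comparison as a sign, with $+1$ when the first entry wins.

- Node $z$ against a type of attraction $1$ has mean $\delta\sigma_z$. It can be generated by probing $z$ and adding noise.
- Node $z$ against node $z'$ has mean $\delta(\sigma_z-\sigma_{z'})/(1+\delta^2)$. It can be generated by probing one of the two at random, negating the result for $z'$, and adding noise.
- Two types of attraction $1$ give a fair coin.

We may therefore assume that round $j$ observes at most $b_j$ probes, chosen at its start. Given the probe history, the signs remain independent.

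*Step 2 (progress in one round).* Let $\mu_j(z)$ be the posterior mean of $\sigma_z$ after round $j$, and let
$$\Phi_j=\max_y\sum_zf_y(z)\mu_j(z).$$
Then $\Phi_0=0$. Following the signs of $\mu_j$ down the tree shows that $\Phi_j\ge0$.

Condition on the past and on the numbers $n_z$ of probes in round $j$. The increments $\xi_z=\mu_j(z)-\mu_{j-1}(z)$ are independent and centered, and they vanish when $n_z=0$. A probe has divergence at most $4\delta^2$ from a fair coin, so the probes of $z$ carry mutual information at most $4\delta^2n_z$ about $\sigma_z$. Pinsker's inequality then gives $\mathbb E\xi_z^2\le8\delta^2n_z$.

The restriction of $f_y$ to the probed nodes is either zero or determined by the deepest probed node on the path and the turn taken there. It therefore takes at most $2b_j+1\le m^2$ values.

For independent uniform signs $\eta_z$ and a finite set $\mathcal V$ of vectors, the finite-class inequality (Massart 2000) states that $\mathbb E\max_{v\in\mathcal V}\langle\eta,v\rangle\le\max_{v\in\mathcal V}\|v\|_2\sqrt{2\log|\mathcal V|}$. Symmetrization and this inequality give, conditionally on the past,
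$$\mathbb E[\Phi_j-\Phi_{j-1}]\le2\,\mathbb E\max_y\sum_z\eta_zf_y(z)\xi_z\le2\sqrt{4\log m}\,\sqrt{8\delta^2b_j}\le12\,\delta\sqrt{b_j\log m}.$$
There are at most $U_m$ rounds. Summing over them, the terminal value satisfies $\mathbb E\Phi\le12\delta U_m\sqrt{\log m}\le\delta m/16$. Hence $\Phi\le\delta m/4$ with probability at least $3/4$.

*Step 3 (named leaves).* Condition on the complete probe history and the experiment's randomness. Together they determine all named types, of which there are at most $2U_m^2+m^2\le3m^2$.

If $\Phi\le\delta m/4$, each $S(y)$ is a sum of $m$ independent signs with mean at most $\delta m/4$. By Hoeffding's inequality, $y$ is good with probability at most $\exp(-\delta^2m/32)\le m^{-3}$. The probability of naming a good leaf is therefore at most $1/4+3/m\le1/2$. □

### C.3. Proof of Lemma 6

Choose $c$ small enough that $2k\le n$. Put $r=\lfloor n/(2k)\rfloor\ge n/(4k)$ and $p=\lfloor\tau/(2k)\rfloor\ge\tau/(4k)$.

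Run a sequential policy with horizon $k$. For each pair it requests, add $r$ units of each entry and then wait $p$ periods. Answer with the first purchase among these $2r$ units during the wait, or arbitrarily if there is none. Fill the last $n-2rk$ slots with uniform draws from the entries of the $k$ pairs. This takes at most $n+kp\le\tau$ periods.

The number of purchases available for an answer is Poisson, with mean at least
$$\lambda p\,\frac{2re^{-1}}{1+en}\ \ge\ \frac{\underline\lambda\,\tau}{16e^2k^2}\ \ge\ 2\log n$$
when $c$ is small enough. As in Appendix A.1, missing answers cost at most $e$. With genuine answers, the expected loss is $n/k$ times that of the sequential policy. □

### C.4. Proof of Lemma 7

*Simulation.* Represent the outside option by a unit $0$ of type $o$. At the outset, draw a $\mathrm{Poisson}(\lambda)$ number of customers for each period. Give each customer a tournament whose $K+1$ positions all initially hold unit $0$.

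When unit $s$ is added, it replaces the content of each position of each unserved customer independently with probability $1/(s+1)$. Given the policy's history, the positions of an unserved customer are then independent and uniform on the current units, including unit $0$.

Serve each customer with the output of that customer's tournament, treating unit $0$ as no purchase. By Lemma 2, the total variation error is at most $\lambda\tau(8/9)^K$. This is at most $1/8$ for $K=\lceil C\log\tau\rceil$.

*Schedule.* Immediately after the decision of period $h$, submit one batch, unless it would be empty. For each customer of periods $h,\dots,h+D_h-1$, the batch contains every pair of positions in which at least one position holds a unit added during $(h-D_h,h]$.

Consider two positions of a customer served in period $k$. If both hold unit $0$, their comparison is a fair coin and its signal is never reported. Otherwise, let the newer of their units have been added in period $i$. Neither position has changed since then. Lemma 3, applied to $i<k+1$, gives a unique $h\in[i,k]$ whose batch contains this comparison, and we use that answer. Answers for unserved customers affect neither the policy nor the replacements, so the answers used have the required conditional law.

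*Cost.* Let $n_h$ be the number of units added by period $h$, with $n_0=0$. A position holds a unit from $(h-D_h,h]$ with conditional probability
$$\nu_h=\frac{n_h-n_{h-D_h}}{n_h+1}\le\log\frac{n_h+1}{n_{h-D_h}+1}.$$
The numbers of unserved customers are independent of the history. The size $b_h$ of the batch in period $h$ therefore satisfies $\mathbb Eb_h\le2\lambda K^2D_h\,\mathbb E\nu_h$.

Fix a power of two $D$. At most $\tau/D$ periods have $D_h=D$. Their intervals are disjoint, so their values $\nu_h$ sum to at most $\log(n+1)$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\sum_{h:\,D_h=D}\sqrt{b_h}\ \le\ \sqrt{2\lambda K^2\tau\log(n+1)}.$$
Summing over at most $1+\log_2\tau$ values of $D$, and using $n\le\tau$, proves the lemma. □
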